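\documentclass[10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\im}{\operatorname{im}}
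\newcommand{\supp}{\operatorname{supp}}
\newcommand{\qed}{\phantom{.} \hfill $\square$}

\begin{document}

\title{Structured Quantum LDPC Codes with Linear-Size Encoders\\ and Almost Linear Minimum Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quantum CSS codes whose two parity-check matrices have bounded row and column weights and contain invertible triangular blocks on disjoint sets of qubits. Like classical structured LDPC codes, they are encoded by back-substitution, here with a linear number of CNOT gates. For every $R<1$ we construct an infinite family of such codes with rate at least $R$, minimum distance $\Omega(n/(\log n\log\log n))$ and encoding depth $O(\log n)$, where $n$ is the length. The size and the depth of the encoder are optimal up to constant factors. To our knowledge, the best distance previously available for constant-rate quantum LDPC codes with linear-size encoders was of order $\sqrt n$. The construction uses the symmetric lossless expanders of Hsieh, Lubotzky, Mohanty, Reiner and Zhang.
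\end{abstract}

\section{Introduction}

An LDPC code whose parity-check matrix is in triangular form can be encoded in linear time, by solving for the parity bits one after another. This is essentially how one encodes the structured codes of Tillich and Zémor \cite{TZ06}, defined by matrices $[\bC \,\vert\, \bM]$ where $\bC$ is the circulant incidence matrix of a cycle. Their simple encoder has a price. When $\bM$ has column weight $r\geq3$ and no zero row, the minimum distance is $O(n^{(r-1)/r})$ \cite{TZ06}, a bound lowered to $O(n^{(r-2)/(r-1)+\epsilon})$ by Arnault, Gaborit, Rozendaal, Saussay and Zémor \cite{AGRSZ25}. The price disappears if $\bC$ may be any sparse triangular matrix: keeping all the wires of Spielman's encoder \cite{S96} as coordinates gives asymptotically good LDPC codes in triangular form. We ask what the price is for quantum codes.

Asymptotically good quantum LDPC codes exist \cite{PK22b,LZ22,DHLV23}, but we know of no linear-size encoder for them. Asymptotically good quantum codes with linear-size encoders were found recently \cite{WLZH26,Z26}, but as far as we know they are not LDPC. For constant-rate codes with both properties, the best distance we are aware of is $\Theta(\sqrt n)$, given by the hypergraph product \cite{TZ14} of two good triangular LDPC codes. We raise this to $\Omega(n/(\log n\log\log n))$, at any rate below $1$ and with an encoder of logarithmic depth. We do not reach linear distance, and we do not address decoding.

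Our codes are lifted products \cite{PK22a}, or equivalently balanced products \cite{BE21}. Lin and Hsieh \cite{LH22a,LH22b} had the idea of taking such products of lossless expanders, one much better than the other, and our Lemma~\ref{lem:contraction} is a vector-valued variant of their small-set expansion lemma. The expanders were constructed in \cite{HLMRZ25}. This method does not apply directly, because a triangular matrix has columns of weight one and is far from being a good expander. We use the expander instead as a \emph{gate} in a circuit of logarithmic depth, wired along the depth-robust graphs of Erdős, Graham and Szemerédi \cite{EGS75}.

\section{Structured quantum LDPC codes: Main theorem}

A CSS code of length $n$ is given by two binary matrices $\bH_X,\bH_Z$ with $n$ columns such that $\bH_X\bH_Z^\top=0$. Its dimension is $k=n-\operatorname{rank}\bH_X-\operatorname{rank}\bH_Z$. A \emph{non-trivial logical operator} is a vector in the kernel of one matrix and outside the row space of the other. The minimum distance $d_{\min}$ is the least weight of such a vector.

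Call a square matrix \emph{$h$-triangular} if it is block lower triangular with at most $h$ diagonal blocks, all of them identity matrices. We say that the code is \emph{$(n,r,h)$-structured} if the rows and columns of both matrices have weight at most $r$ and, for a common partition of the columns into three groups,
\[
\bH_X=[\,\bT_X \,\vert\, * \,\vert\, *\,],\qquad \bH_Z=[\,* \,\vert\, \bT_Z \,\vert\, *\,],
\]
where $\bT_X$ and $\bT_Z$ are $h$-triangular. The third group then has $k$ columns. The diagonal entry of a row is its \emph{pivot}.

\begin{theorem}
\label{thm:main}
For every $R<1$ there is a constant $r$ and an explicit infinite family of $(n,r,O(\log n))$-structured CSS codes with rate at least $R$ and minimum distance
\[
d_{\min}=\Omega\Big(\frac{n}{\log n\,\log\log n}\Big).
\]
They are encoded by circuits of $O(n)$ CNOT gates and depth $O(\log n)$. Moreover, the qubits can be split into blocks of equal size $O(\log^2n)$ so that every non-trivial logical operator meets a constant fraction of the blocks. All constants depend only on $R$.
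\end{theorem}

Here explicit means constructible in polynomial time. Gates may act on any pair of qubits, and no fault tolerance is claimed. When $d_{\min}\geq2$, a unitary encoder made of two-qubit gates must touch every data qubit and spread it over $d_{\min}$ qubits. It therefore needs $k/2$ gates and depth $\log_2d_{\min}$, so our encoder is optimal up to constants. It is the following one.

\begin{proposition}
\label{prop:encoder}
An $(n,r,h)$-structured code has an encoder with at most $2rn$ CNOT gates and depth at most $2rh$, acting on the $k$ data qubits and on $n-k$ qubits prepared in $|0\rangle$ or $|+\rangle$.
\end{proposition}
\noindent
\textit{Proof:} Prepare the first group in $|+\rangle$, the second in $|0\rangle$, and put the data in the third. We follow a basis state $(\bx,\mathbf 0,\bm)$. Let $\bc(\bm)$ be the unique vector of $\ker\bH_Z$ of the form $(\mathbf 0,*,\bm)$.

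For each row of $\bH_Z$ in order, add to its pivot the other bits of its support that lie in the last two groups. These groups now agree with $\bc(\bm)$. Next, for each row of $\bH_X$ in order, add its pivot to the other bits of its support. No earlier row of $\bH_X$ has changed that pivot, so we end with $\bc(\bm)+\bx\bH_X$. Summing over $\bx$ gives the uniform superposition over a coset of the row space of $\bH_X$. Distinct $\bm$ give distinct cosets because $\bT_X$ is invertible, so the circuit is an encoder.

The gates that come from one diagonal block form a bipartite graph of degree at most $r$ between controls and targets. They commute, and an edge colouring schedules them in $r$ rounds. \qed \\

The last statement of Theorem~\ref{thm:main} says that the codes are asymptotically good over an alphabet of $O(\log^2n)$ qubits. If we encode each block with a good code that has a linear-size encoder \cite{WLZH26,Z26}, we get asymptotically good stabilizer codes with linear-size encoders and checks of weight $O(\log^2n)$.

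The circulant $\bC$ cannot play the role of $\bT_X$ in Theorem~\ref{thm:main}, because the packing argument of \cite{TZ06} carries over. Let $\bH_X=[\bC\,\vert\,\bM]$ and cut its $m$ rows into $\lceil m/t\rceil$ intervals of length at most $t$. Two columns of $\bM$ with the same number of ones in each interval yield a vector of $\ker\bH_X$ of weight at most $rt+2$. These vectors span a subspace of $\ker\bH_X$ of codimension at most $(\lceil m/t\rceil+1)^r+1$. If this is less than $k$, one of them is a non-trivial logical operator. At constant rate we get $d_{\min}=O(n^{(r-1)/r})$.

\section{Proof strategy}

Let $\Omega$ be a finite set, and let $V=I\sqcup P$ be an ordered set of \emph{variables} in which $I$ comes first. A \emph{circuit matrix} is a binary matrix $\bA=(A_{pv})_{p\in P,v\in V}$, made of blocks indexed by $\Omega\times\Omega$, such that $A_{pp}$ is the identity and $A_{pv}=0$ for $v>p$. It describes a linear circuit whose wires carry vectors of $\F_2^\Omega$ and whose inputs are indexed by $I$.

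Let $\bA,\bA'$ be two circuit matrices with row and column weights at most $r$. Assume that every block of $\bA$ commutes with the transpose of every block of $\bA'$. The words of their \emph{product} are the families $(\bu,\bff)$ of vectors $\bu_{v,v'},\bff_{p,p'}\in\F_2^\Omega$, for $v,v'\in V$ and $p,p'\in P$. Its checks are
\begin{align}
\bH_X(\bu,\bff)_{p,v'}&=\sum_vA_{pv}\bu_{v,v'}+\sum_{p'}(A'_{p'v'})^\top\bff_{p,p'},\label{eq:HX}\\
\bH_Z(\bu,\bff)_{v,p'}&=\sum_{v'}A'_{p'v'}\bu_{v,v'}+\sum_pA_{pv}^\top\bff_{p,p'}.\label{eq:HZ}
\end{align}
Write $\bu_v=(\bu_{v,v'})_{v'}$ and $\bff_p=(\bff_{p,p'})_{p'}$, and let the blocks of $\bA$ act on these componentwise. Then $(\bu,\bff)\in\ker\bH_X$ means that
\begin{equation}
\label{eq:cycle}
\sum_vA_{pv}\bu_v=\bA'^\top\bff_p\qquad\text{for all }p\in P.
\end{equation}

\begin{proposition}
\label{prop:product}
The product is an $(n,2r,2|P|)$-structured CSS code with $n=(|V|^2+|P|^2)|\Omega|$ and $k=|I|^2|\Omega|$. If $(\bu,\bff)\in\ker\bH_X$ and $\bu_v\in\im\bA'^\top$ for every $v\in I$, then $(\bu,\bff)$ lies in the row space of $\bH_Z$.
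\end{proposition}
\noindent
\textit{Proof:} The blocks of $\bH_X\bH_Z^\top$ are $A_{pv}(A'_{p'v'})^\top+(A'_{p'v'})^\top A_{pv}=0$. For the checks \eqref{eq:HX} take the pivots $\bu_{p,v'}$, grouped by increasing $p$. Among the checks \eqref{eq:HZ}, take first those with $v\in P$, with pivots $\bff_{v,p'}$, grouped by decreasing $v$. Then take those with $v\in I$, with pivots $\bu_{v,p'}$, grouped by increasing $p'$. This gives the two triangular blocks, and leaves the $\bu_{v,v'}$ with $v,v'\in I$.

For the last claim, \eqref{eq:cycle} and induction along $P$ show that $\bu_v=\bA'^\top\bg_v$ for some $\bg_v$, for all $v\in V$. As $\bA'^\top$ is injective, \eqref{eq:cycle} then gives $\bff_p=\sum_vA_{pv}\bg_v$. Hence $(\bu,\bff)=\bH_Z^\top\bg$. \qed \\

By \eqref{eq:cycle}, the classes of the $\bu_v$ modulo $\im\bA'^\top$ form a computation of the circuit $\bA$. We must show that this computation is zero when $(\bu,\bff)$ has low weight. Our gates will have the following property: if all the vectors at a gate are sparse, then each of its inputs has a representative of at most half the weight of its output. Going backwards along $\log_2|\Omega|$ such gates, we reach the zero class. A word of low weight is dense at few gates, and the wiring guarantees a long path that avoids them and reads almost all the inputs. We finish by requiring the inputs to form a codeword of a short classical code of linear distance.

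\section{Proof of Theorem~\ref{thm:main}}

\subsection*{Notation and definitions}

We write $[K]=\{1,\dots,K\}$. Let $\bx$ be a function from a finite set $Y$ to an $\F_2$-vector space. Its \emph{block weight} $|\bx|$ is the size of its support. A map $\alpha:Y\to Y'$ acts on such functions by $(\alpha\bx)(y')=\sum_{\alpha(y)=y'}\bx(y)$. We regard $\bu_v$ and $\bff_p$ as functions on $\Omega$, with values in $\F_2^V$ and $\F_2^P$.

Let $\alpha_1,\dots,\alpha_d:Y\to Y'$ be maps and let $S\subseteq Y$. The \emph{edges} of $S$ are the pairs $(i,y)\in[d]\times S$, and the edge $(i,y)$ \emph{ends} at $\alpha_i(y)$. The \emph{excess} of a set of edges is its size minus the number of its distinct ends. Removing edges does not increase the excess, and the number of edges that share their end with another is at most twice the excess. The family is \emph{$(\epsilon,s)$-lossless} if the edges of $S$ have excess at most $\epsilon d|S|$ whenever $|S|\leq s$.

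We fix an odd integer $K\geq3$, which will govern the rate. Constants may depend on $K$.

\subsection*{Three ingredients}

The deep result that we use is the following.

\begin{theorem}[\cite{HLMRZ25}]
\label{thm:lossless}
For every $\epsilon>0$ and $\Delta_0$ there are integers $\Delta\geq\Delta_0$, $\mu$, $Q$ and a real $\eta>0$ with the following property. For every large prime $q\equiv1\bmod Q$ there is an explicit $\Delta$-regular bipartite multigraph with an action of $G=\mathrm{PSL}_2(\F_q)$ by automorphisms, such that each side consists of $\mu$ free orbits and every set $S$ of at most $\eta|G|$ vertices on one side has at least $(1-\epsilon)\Delta|S|$ neighbours.
\end{theorem}

The list of groups is read off from the construction in \cite{HLMRZ25}. It uses Lubotzky--Phillips--Sarnak generators for finitely many auxiliary primes, and $Q$ may be taken to be four times their product. We spell this out because we need two values of $\epsilon$ over the same group.

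\begin{lemma}
\label{lem:permutations}
There are constants $d_\sigma,d_\tau\geq22$ and $\eta\in(0,1]$, and arbitrarily large sets $\Omega$ with permutations $(\sigma_{c,t})_{c\in[K],t\in[d_\sigma]}$ and $(\tau_{c,t})_{c\in[K],t\in[d_\tau]}$, such that, with $\Delta_\sigma=Kd_\sigma+1$ and $s_0=\eta|\Omega|$:
\begin{enumerate}
\item every $\sigma_{c,t}$ commutes with every $\tau_{c',t'}$;
\item the identity and the $\sigma_{c,t}$ form a $(\frac1{64K},s_0)$-lossless family, and so do their inverses;
\item the identity and the $\tau_{c,t}$ form a $(\frac1{2K^2\Delta_\sigma^2},s_0)$-lossless family, and so do their inverses.
\end{enumerate}
\end{lemma}
\noindent
\textit{Proof:} The quotient by $G$ of a graph from Theorem~\ref{thm:lossless} is regular and bipartite, so it is a union of $\Delta$ perfect matchings. These lift to $G$-equivariant bijections between the two sides. Identify the sides through one of them. We get $\Delta$ equivariant permutations of a free $G$-set, one of which is the identity. For $\Delta$ large, we may discard fewer than $K$ of the others to make their total number $1$ modulo $K$, and this at most doubles $\epsilon$.

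Do this first for the loss required in item 2, which fixes $\Delta_\sigma$, and then for the loss in item 3. By Dirichlet's theorem, infinitely many primes $q$ suit both choices. For each of them we obtain two free $G$-sets $X$ and $X'$. Let $\Omega=(X\times X')/G$, of size $\Theta(|G|)$, with the first family acting on $X$ and the second on $X'$. The two families commute. Under the first, $\Omega$ is a disjoint union of copies of $X$, and under the second a disjoint union of copies of $X'$. Items 2 and 3 follow. \qed \\

The second ingredient is the classical code that protects the inputs. We call it the \emph{base code}.

\begin{lemma}
\label{lem:base}
There is $\delta_0>0$ such that, for every large $k_0$, some binary code of dimension $k_0$ and minimum distance at least $\delta_0k_0$ has a parity-check matrix $[\bM\,\vert\,\bT]$ with bounded row and column weights, at most $k_0/K$ rows, and $\bT$ invertible and lower triangular.
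\end{lemma}
\noindent
\textit{Proof:} By \cite{S96}, for every $k_1$ there is a code of dimension $k_1$ and distance $\Omega(k_1)$ that is encoded by a circuit of at most $Ck_1$ XOR gates. After increasing the constant $C$ we may assume that fan-in and fan-out are at most two. Put $k_1=\lfloor k_0/(K(C+1))\rfloor$. Let $\bH_0$ be a $k_1\times k_0$ matrix with bounded weights whose kernel has distance $\Omega(k_0)$ \cite{SS96}. Encode $\bm$ as $\bm$, followed by $\bH_0\bm$, followed by the values of all the gates of the circuit on input $\bH_0\bm$. The equations that define the added bits give the required matrix. If $\bm\neq0$, then either $\bH_0\bm=0$ and $\bm$ has weight $\Omega(k_0)$, or the output of the circuit has weight $\Omega(k_0)$. \qed \\

The third ingredient is a form of the theorem of \cite{EGS75}; see also \cite{ABP18}. We include the short proof.

\begin{lemma}
\label{lem:robust}
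There is an absolute constant $C_0$ such that, for every $N\geq2$, some graph on $[N]$ of degree at most $D=\lceil C_0\log_2N\rceil$ has the following property. After any $e$ vertices are deleted, there remains an increasing path through at least $N-16e$ vertices.
\end{lemma}
\noindent
\textit{Proof:} For $0\leq j\leq\lceil\log_2N\rceil$ and $i\geq0$, consider the interval $J'=(i2^j,(i+2)2^j]\cap[N]$. Place on it a bounded-degree expander in which any two disjoint sets of size at least $|J'|/32$ are joined by an edge. Every interval $J$ lies in such a $J'$ with $|J'|\leq4|J|$. So any two disjoint subsets of $J$ of size at least $|J|/8$ are joined by an edge.

Call a vertex \emph{good} if every interval that contains it has lost at most an eighth of its vertices. The other vertices are covered by intervals that have lost more, and in a minimal such cover no point lies in three intervals. So at most $16e$ vertices are not good.

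Suppose that the least element $x$ of an interval $J$ is good. We claim that increasing paths from $x$ reach at least half of $J$. This is clear if $|J|=1$. Otherwise let $J_1$ consist of the first $\lceil|J|/4\rceil\leq|J|/2$ elements. By induction, at least half of $J_1$ is reached, which makes at least $|J|/8$ vertices. Hence fewer than $|J|/8$ surviving vertices of $J\setminus J_1$ are missed. In all we miss at most $|J_1|/2+|J|/8+|J|/8\leq|J|/2$ vertices, as claimed.

The same holds in the reverse direction. If $x<y$ are good, split $J=[x,y]$ into two intervals of size at least $|J|/3$. Half of the first is reached from $x$, half of the second reaches $y$, and these two sets are joined by an edge. So one increasing path passes through all the good vertices. \qed

\subsection*{The construction}

Take a large set $\Omega$ from Lemma~\ref{lem:permutations}. Let $N\geq2$ be the least integer such that, with $D$ as in Lemma~\ref{lem:robust},
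\begin{equation}
\label{eq:N}
\frac{\log_2|\Omega|}{D}+1\leq\frac{\delta_0N}{4}.
\end{equation}
Then $DN=\Theta(\log|\Omega|)$ and $N=\Theta(\log|\Omega|/\log\log|\Omega|)$. Take the base code of dimension $k_0=(K-1)DN/2$. Its length is at most $(K-1)DN$.

The set $V$ consists of the coordinates of the base code, followed by $L=3DN$ variables called \emph{gates}. The set $I$ consists of the $k_0$ information coordinates. Each gate $i$ has a \emph{predecessor} $i^-$. This is the previous gate, except for the first gate, whose predecessor is a fixed element of $I$. A gate may also have, for each $c\in\{2,\dots,K\}$, a \emph{side variable} at \emph{port} $c$. We say that a gate \emph{reads} its predecessor and its side variables.

To assign the side variables we use the degree reduction of \cite{ABP17}. Divide the gates into $N$ \emph{runs} of $3D$ consecutive gates, one run for each vertex of the graph of Lemma~\ref{lem:robust}. A run consists of $D$ entry gates, then $D$ middle gates, then $D$ exit gates.
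\begin{itemize}
\item For each edge $x<y$, choose an exit gate of run $x$ and an entry gate of run $y$, never using a gate twice. Make the former the side variable of the latter at port $2$, unless it is already its predecessor.
\item Make each base coordinate the side variable at exactly one port of one middle gate.
\end{itemize}
Every variable is thus read by at most two gates. For a gate $i$ and $c\in[K]$, let $\lambda_{i,c}\in\F_2^V$ be the indicator vector of the set formed by $i^-$ and the side variable at port $c$, if there is one. We also view $\lambda_{i,c}$ as a linear form.

Let $\bA_\sigma$ be the matrix of the following equations on $\by=(\by_v)_{v\in V}$, where $\by_v\in\F_2^\Omega$. First come the checks of the base code, applied at each point of $\Omega$. Then comes, for each gate $i$, the equation
\begin{equation}
\label{eq:gate}
\by_i+\sum_{c\in[K]}\sum_{t\in[d_\sigma]}\sigma_{c,t}\,\lambda_{i,c}(\by)=0.
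\end{equation}
Define $\bA_\tau$ in the same way. Both are circuit matrices with bounded row and column weights. The transpose of a permutation matrix is its inverse, so the commutation hypothesis holds. Our code is the product of $\bA=\bA_\sigma$ and $\bA'=\bA_\tau$.

\subsection*{Contraction at a gate}

We first rewrite \eqref{eq:cycle} at a gate. Let $\cU$ be the quotient of $\F_2^V$ by the span of the checks of the base code. Let $\cG=\F_2^L$, with a basis indexed by the gates. Define linear maps $\Lambda_0,\dots,\Lambda_K:\cG\to\cU$ as follows: $\Lambda_0$ sends gate $i$ to the class of the $i$-th unit vector, and $\Lambda_c$ sends it to the class of $\lambda_{i,c}$.

All these maps are injective. This is clear for $\Lambda_0$. If $i$ is not the first gate, the last gate in the support of $\lambda_{i,c}$ is $i^-$. So a non-trivial combination of the $\lambda_{i,c}$, for fixed $c$, either involves a gate or is the unit vector of an information coordinate. In neither case is it a sum of checks of the base code.

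Define $\phi_t:\Omega\times[K]\to\Omega$ by $\phi_t(\omega,c)=\sigma_{c,t}(\omega)$, and put
\[
\Phi=\sum_{t\in[d_\sigma]}\phi_t,\qquad B=\Lambda_0+\sum_{c\in[K]}\sum_{t\in[d_\tau]}\Lambda_c\,\tau_{c,t}^{-1}.
\]
The maps $\Lambda_c$ act on the values of a function. On $\Omega\times[K]$, the operator $B$ acts on each of the $K$ copies of $\Omega$ separately. We have a commutative square
\[
\begin{array}{ccc}
\cG^{\Omega\times[K]}&\xrightarrow{\ \Phi\ }&\cG^{\Omega}\\[2pt]
{\scriptstyle B}\big\downarrow&&\big\downarrow{\scriptstyle B}\\[2pt]
\cU^{\Omega\times[K]}&\xrightarrow{\ \Phi\ }&\cU^{\Omega}.
\end{array}
\]
Let $\bar\bu_v\in\cU^\Omega$ be the reduction of $\bu_v$, and let $\bar\bff_p\in\cG^\Omega$ be the part of $\bff_p$ indexed by the gates. Neither operation increases the block weight, and the reduction of $\bA_\tau^\top\bff_p$ is $B\bar\bff_p$. Every function whose values are sums of base checks lies in $\im\bA_\tau^\top$. Hence $\bu_v\in\im\bA_\tau^\top$ if and only if $\bar\bu_v\in\im B$. At a gate $i$, equation \eqref{eq:cycle} gives
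\begin{equation}
\label{eq:reduced}
\bar\bu_i=\Phi\bx_i+B\bar\bff_i,\qquad\text{where }\bx_i(\cdot,c)=\lambda_{i,c}\big((\bar\bu_v)_{v\in V}\big).
\end{equation}

The next lemma is the core of the proof. Its constants do not depend on the dimensions of $\cG$ and $\cU$. Put $s_1=s_0/(2K\Delta_\sigma^2)$.

\begin{lemma}
\label{lem:contraction}
Let $\bx\in\cU^{\Omega\times[K]}$ and $\bff\in\cG^\Omega$ have block weights at most $s_1$. Then there is $\bg\in\cG^{\Omega\times[K]}$ such that
\[
|\bx+B\bg|\leq\tfrac12|\Phi\bx+B\bff|\qquad\text{and}\qquad|\bg|\leq|B\bg|.
\]
The same holds when $\sigma$ and $\tau$ are exchanged in the definitions of $\Phi$ and $B$.
\end{lemma}
\noindent
\textit{Proof:} We treat both cases at once. Let $F$ be whichever of $\Phi,B$ is built from $\sigma$, and let $E$ be the other. Rename $\bx$ and $\bff$ as $\ba$ and $\bb$, in the order for which $\bz=\Phi\bx+B\bff$ reads $\bz=F\ba+E\bb$. Write the defining sums as
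\[
F=\sum_{s\in[d]}F_s\alpha_s,\qquad E=\sum_{t\in[d']}E_t\beta_t,
\]
where $\alpha_s,\beta_t$ are maps of points and $F_s,E_t$ are linear maps of values. We have $22\leq d\leq\Delta_\sigma$ and $d'\geq22$, and the following facts.
\begin{enumerate}
\item[(i)] All the $F_s$ and $E_t$ are injective, and one of these two families consists of identity maps.
\item[(ii)] Each fibre $\alpha_s^{-1}(\zeta)$ has $1$ or $K$ points, and $\beta_t$ maps it bijectively onto $\alpha_s^{-1}(\beta_t\zeta)$.
\item[(iii)] The $\alpha_s$ are $(\frac1{32},s_0)$-lossless and the $\beta_t$ are $(\frac1{Kd^2},s_0)$-lossless. Note that $\frac1{Kd^2}\leq\frac1{32}$.
\end{enumerate}
Fact (ii) holds because $\sigma$ and $\tau$ commute. For the maps in $B$, fact (iii) is given by Lemma~\ref{lem:permutations}. For the maps $\phi_t$, the edges of $S\subseteq\Omega\times[K]$ are among the edges of its projection to $\Omega$ under the whole family of Lemma~\ref{lem:permutations}. That family has at most $2K$ times as many maps, so the loss is multiplied by at most $2K$.

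\smallskip
\emph{Local corrections.} Replacing $(\ba,\bb)$ by $(\ba+E\bg,\bb+F\bg)$ leaves $\bz$ unchanged. Suppose that for some $\xi\in\Omega\times[K]$ and some non-zero $\gamma\in\cG$,
\begin{equation}
\label{eq:flip}
\ba(\beta_t\xi)=E_t\gamma\quad\text{for at least $3d'/4$ values of $t$.}
\end{equation}
Make the replacement with the function equal to $\gamma$ at $\xi$ and zero elsewhere. At most $d'/16$ of the $\beta$-edges of $\xi$ share their end. So at least $11d'/16$ non-zero values of $\ba$ are cancelled, at most $5d'/16$ other values change, and $|\ba|$ decreases.

Repeat until \eqref{eq:flip} is impossible, and let $\bg$ be the sum of the corrections. There are at most $s_1$ steps, so now $|\bg|\leq s_1$, $|\ba|\leq s_1$ and $|\bb|\leq(d+1)s_1\leq s_0/(Kd)$. By (i), an edge that does not share its end produces a non-zero value there. With (iii) this gives $|\bg|\leq|B\bg|$, and also
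\begin{equation}
\label{eq:first}
\tfrac{15}{16}\,d|\ba|\leq|F\ba|\leq|\bz|+d'|\bb|.
\end{equation}

\emph{A bound on $|\bb|$.} For $\xi\in\Omega\times[K]$, let $w(\xi)$ be the number of $t$ such that $\ba(\beta_t\xi)\neq0$. Fix $\zeta\in\supp\bb$. Among the $\alpha$-edges $(s,\xi)$ that end at $\zeta$, let $(s^*,\xi^*)$ maximise $w(\xi)$. Let $\rho(\zeta)$ be the sum of $w(\xi)$ over the others.

Call the $\beta$-edge $(t,\zeta)$ \emph{bad} if it shares its end with another edge of $\supp\bb$, or if $\bz(\beta_t\zeta)\neq0$. Over all $\zeta$, there are at most $d'|\bb|/16+|\bz|$ bad edges. If $(t,\zeta)$ is not bad, evaluating $\bz$ at $\beta_t\zeta$ and using (ii) gives
\[
E_t\bb(\zeta)=\sum_{(s,\xi):\ \alpha_s\xi=\zeta}F_s\ba(\beta_t\xi).
\]
For all but $\rho(\zeta)$ of these $t$, the equation reduces to $E_t\bb(\zeta)=F_{s^*}\ba(\beta_t\xi^*)$. By (i), all such $t$ satisfy $\ba(\beta_t\xi^*)=E_t\gamma$ for one and the same $\gamma\neq0$. Indeed, $\gamma=\bb(\zeta)$ if the $F_s$ are identity maps, and otherwise $\gamma$ is the preimage of $\bb(\zeta)$ under $F_{s^*}$. Since \eqref{eq:flip} is impossible, there are fewer than $3d'/4$ such $t$. Summing over $\zeta$, we obtain
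\begin{equation}
\label{eq:count}
\tfrac14\,d'|\bb|\leq\tfrac1{16}\,d'|\bb|+|\bz|+\sum_{\zeta\in\supp\bb}\rho(\zeta).
\end{equation}

Let $Y=\bigcup_s\alpha_s^{-1}(\supp\bb)$, so that $|Y|\leq Kd|\bb|\leq s_0$. For $j\geq1$ let $Y_j=\{\xi\in Y:w(\xi)\geq j\}$. Among the edges counted in $\sum\rho(\zeta)$, the number that start in $Y_j$ is at most the excess of the $\alpha$-edges of $Y_j$, hence at most $d|Y_j|/32$. Furthermore, $\sum_j|Y_j|=\sum_{\xi\in Y}w(\xi)$ is the number of $\beta$-edges of $Y$ that end in $\supp\ba$. By (iii) it is at most $|\ba|+d'|Y|/(Kd^2)\leq|\ba|+d'|\bb|/d$. Therefore $\sum\rho(\zeta)\leq(d|\ba|+d'|\bb|)/32$, and \eqref{eq:count} becomes
\begin{equation}
\label{eq:second}
5d'|\bb|\leq d|\ba|+32|\bz|.
\end{equation}

Together, \eqref{eq:first} and \eqref{eq:second} give $d|\ba|\leq11|\bz|$ and $d'|\bb|\leq11|\bz|$. As $d,d'\geq22$, both $|\ba|$ and $|\bb|$ are at most $|\bz|/2$. One of the two is $|\bx+B\bg|$. \qed \\

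We now iterate along a path, making sure that the corrections do not grow. Put $\theta=s_1/(2K+2)$, a constant fraction of $|\Omega|$. Given $(\bu,\bff)\in\ker\bH_X$, call a variable $v$ \emph{heavy} if $|\bu_v|>\theta$, or if $v\in P$ and $|\bff_v|>\theta$. Call a gate \emph{light} if it is not heavy and reads no heavy variable.

\begin{lemma}
\label{lem:path}
Let $i_0,\dots,i_j$ be light gates, each read by the next, with $j\geq\log_2|\Omega|$. Then $\bu_v\in\im\bA_\tau^\top$ for every variable $v$ read by $i_0$.
\end{lemma}
\noindent
\textit{Proof:} Say that $v$ is \emph{$\kappa$-small} if some $\bg_v\in\cG^\Omega$ satisfies $|\bg_v|\leq(2K+1)\theta$ and $|\bar\bu_v+B\bg_v|\leq\kappa$. The gate $i_j$ is $\theta$-small, with $\bg_{i_j}=0$.

Suppose that a light gate $i$ is $\kappa$-small, with $\kappa\leq\theta$. By \eqref{eq:reduced},
\[
\Phi\bx_i+B(\bar\bff_i+\bg_i)=\bar\bu_i+B\bg_i,
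\]
where $|\bx_i|\leq2K\theta$ and $|\bar\bff_i+\bg_i|\leq(2K+2)\theta=s_1$. Lemma~\ref{lem:contraction} provides $\bg$ with $|\bx_i+B\bg|\leq\kappa/2$ and
\[
|\bg|\leq|B\bg|\leq|\bx_i|+\kappa/2\leq(2K+1)\theta.
\]
If $v=i^-$ then $\bar\bu_v=\bx_i(\cdot,1)$. If $v$ is the side variable at port $c$ then $\bar\bu_v=\bx_i(\cdot,1)+\bx_i(\cdot,c)$. Taking $\bg_v=\bg(\cdot,1)$ or $\bg_v=\bg(\cdot,1)+\bg(\cdot,c)$ shows that every variable read by $i$ is $(\kappa/2)$-small.

By induction, every variable $v$ read by $i_0$ is $2^{-j-1}\theta$-small. Since $2^{-j-1}\theta<1$, we have $\bar\bu_v\in\im B$. \qed \\

It remains to combine the long paths of Lemma~\ref{lem:robust} with the distance of the base code. \\

\noindent
\textit{Proof of Theorem~\ref{thm:main}:} We have $|I|=k_0$ and $|P|\leq k_0/K+3DN\leq7k_0/(K-1)$. By Proposition~\ref{prop:product}, the rate is at least $R$ once $K$ is large enough, the length is $n=\Theta(|\Omega|\log^2|\Omega|)$, and the code is $(n,O(1),O(\log n))$-structured. Proposition~\ref{prop:encoder} gives the encoder. All the ingredients can be constructed in polynomial time.

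Let $(\bu,\bff)\in\ker\bH_X$ have fewer than $\delta_0N/192$ heavy variables. Delete every run that contains a gate that is not light. A heavy variable affects at most three gates, so fewer than $\delta_0N/64$ runs are deleted. By Lemma~\ref{lem:robust}, some increasing path of surviving runs misses fewer than $\delta_0N/4$ runs. It gives a sequence of light gates, each read by the next, that contains all the middle gates of the runs on the path.

Lemma~\ref{lem:path} applies to these middle gates, except possibly in the last $\lceil\log_2|\Omega|/D\rceil$ runs of the path. By \eqref{eq:N}, it therefore covers all but fewer than $\delta_0N/2$ runs. The middle gates of a run have at most $(K-1)D$ side variables. So fewer than $\delta_0k_0$ base coordinates $v$ satisfy $\bu_v\notin\im\bA_\tau^\top$.

By \eqref{eq:cycle}, the classes of the $\bu_v$ modulo $\im\bA_\tau^\top$ satisfy the checks of the base code. Any linear form on these classes thus produces a base codeword of weight less than $\delta_0k_0$, which must be zero. Hence $\bu_v\in\im\bA_\tau^\top$ for all $v\in I$. By Proposition~\ref{prop:product}, $(\bu,\bff)$ lies in the row space of $\bH_Z$.

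A non-trivial logical operator in $\ker\bH_X$ therefore has at least $\delta_0N/192$ heavy variables. Distinct variables correspond to disjoint sets of qubits, so its Hamming weight is at least
\[
\frac{\delta_0N\theta}{192}=\Omega\Big(\frac{|\Omega|\log|\Omega|}{\log\log|\Omega|}\Big)=\Omega\Big(\frac{n}{\log n\,\log\log n}\Big).
\]
Group the qubits into blocks according to their point of $\Omega$. Each block has $|V|^2+|P|^2=O(\log^2n)$ qubits, and a single heavy variable already meets more than $\theta=\Omega(|\Omega|)$ blocks.

Finally, exchanging the two indices of $\bu$ and $\bff$ turns \eqref{eq:HZ} into \eqref{eq:HX} with $\sigma$ and $\tau$ exchanged. Lemma~\ref{lem:contraction} covers this case, so the same bounds hold in $\ker\bH_Z$. \qed \\

The analysis is tight up to the factor $\log\log n$. Indeed, take $v'\in I$ and a non-zero $\by\in\ker\bA_\sigma$. Set $\bu_{v,v'}=\by_v$ for all $v$, and set every other component to zero. This vector lies in $\ker\bH_X$, and it is outside the row space of $\bH_Z$ because it vanishes on all the pivots of $\bH_Z$. Its weight is at most $|V||\Omega|=O(n/\log n)$. We leave open whether structured quantum LDPC codes can be asymptotically good.

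\end{document}
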